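# The exact first-order gain from smoothing a quantile function with a Weibull-type tail

Claude

*Autonomous unpublished manuscript*

**Abstract:** At a fixed level, kernel smoothing and bias reduction improve the sample quantile only to second order. We determine when smoothing improves the mean integrated squared error (MISE) over all of (0,1) to first order, and by what factor. We consider a Weibull-type upper tail with coefficient $\theta\ge 1/2$, and a lower part that contributes $O(1/n)$ to the MISE. Smoothness is described by bounds $M_k$ on the derivatives of the normalized tail slope on the double logarithmic scale. We put $\alpha=\lim_k(k!/M_k)^{1/k}$, assumed to exist and be finite, and $\alpha=0$ if only finitely many derivatives (at least one) are bounded. The ratio of the minimax MISE to the maximal MISE of the sample quantile function converges to an explicit constant $C_\theta(\alpha)$. This constant is below one exactly when the class is analytic ($\alpha>0$) and the tail is heavier than Gaussian ($\theta>1/2$). For exponential tails and $\alpha=\pi/2$ it equals $4/\pi^2$. One estimator attains the constant for all these classes, without knowing the tail or the smoothness.

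**Keywords:** bias reduction; quantile function; order statistics; minimax risk; Wasserstein distance; adaptation

**Mathematics Subject Classification:** 62G05, 62G20, 62G32

## 1. Introduction

Quantiles describe a distribution without a parametric model, and in reliability the high quantiles are often the ones that matter. Let $X_1,\dots,X_n$ be independent with distribution function $F$ and order statistics $X_{(1)}\le\dots\le X_{(n)}$. The quantile function and its sample version are
$$Q(p)=\inf\{x:F(x)\ge p\},\qquad Q_n(p)=X_{(\lceil np\rceil)},\qquad 0<p<1 .$$

Parzen [1] proposed to smooth $Q_n$ with a kernel. Falk [2] showed that this improves on the sample quantile, and Sheather and Marron [3] obtained the mean squared error at a fixed $p$. With a second-order kernel the saving is of order $n^{-4/3}$, against a leading term of order $n^{-1}$.

Sayah and Almi [4] applied the skewing method of Choi and Hall [5], combining the kernel estimator with two of its tangent lines. With four derivatives the saving becomes $n^{-8/7}$. For distribution functions, Golubev and Levit [6, 7] found optimal savings on Sobolev and analytic classes. All these savings are of second order.

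The estimators in [4] are compared by integrated squared error over central intervals, and the authors point out that their method is unsuitable in the tails. Over the whole range the criterion is
$$MISE(\hat Q)=E\int_0^1\big(\hat Q(p)-Q(p)\big)^2dp .$$
For monotone $\hat Q$ this is the expected squared 2-Wasserstein distance, and the tail can dominate it. Indeed $MISE(Q_n)$ has order $n^{-1}\log n$ for the exponential law and $n^{-1}\log\log n$ for the normal law; see del Barrio et al. [8], Bobkov and Ledoux [9], and Berthet and Fort [10]. Niles-Weed and Berthet [11] obtained minimax Wasserstein rates for smooth densities on a cube. Müller and Rufibach [12] observed numerically that smoothing helps in the tail. We know of no earlier work that determines how much of the leading tail term can be removed.

We answer this question for Weibull-type tails, over a scale of smoothness classes running from two derivatives of $Q$ to analytic functions. No finite number of derivatives allows a first-order minimax gain, and neither does any Gevrey class of order greater than one. Analytic classes do allow one when the tail is heavier than Gaussian. We find the exact constant, locally as well as globally, and attain it adaptively.

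Several tools come from approximation theory. Demanet and Townsend [13] used Chebyshev least squares for noisy analytic functions, and Brown and Grabovsky [14] found sharp exponents for extrapolating completely monotone functions. Our potential $\varphi$ solves an equilibrium problem of the kind treated by Saff and Totik [15], and $b_\alpha$ below is an analogue of the Mhaskar–Rakhmanov–Saff number. Lemma 2.3 is a Christoffel function estimate in the spirit of Totik [16]. Lemma 2.5 adapts the standard construction of peak functions from Hörmander's estimate [17]. Selection on held-out data is also standard [18].

Section 2 defines the estimator and proves the results. Section 3 gives examples, and Section 4 concludes.

## 2. Main results

Put $L=\log n$, $V(s)=Q(1-e^{-s})$, $V_n(s)=Q_n(1-e^{-s})$ and $\|g\|^2=\int_0^\infty g(s)^2e^{-s}ds$. On this scale the MISE is $E\|\hat V-V\|^2$.

Fix $\theta\ge1/2$, $a\ge1$, $B>0$, $d\in\{1,2,\dots,\infty\}$ and positive numbers $M_k$, $0\le k\le d$. Let $\mathcal F$ be the class of locally absolutely continuous quantile functions such that:

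- **(A1)** $\int_0^a(1-e^{-s})V'(s)^2ds\le B$.
- **(A2)** For $s\ge a$, $V'(s)=s^{\theta-1}u(\log s)$, where $u\in C^d$ and $|u^{(k)}|\le M_k$ on $[\log a,\infty)$ for $0\le k\le d$.

A constant $u$ gives a Weibull tail of shape $1/\theta$. If $d<\infty$, put $\alpha=0$. If $d=\infty$, we assume that
$$\alpha=\lim_{k\to\infty}(k!/M_k)^{1/k}$$
exists and is finite.

For $\alpha>0$ define
$$b_\alpha=\frac{\Gamma(\frac12+\frac\alpha\pi)}{\sqrt\pi\,\Gamma(1+\frac\alpha\pi)},\qquad m_\alpha(x)=\frac1{\alpha b_\alpha}\int_1^{b_\alpha/x}\frac{dy}{\sqrt{1-y^{-\pi/\alpha}}}\quad(0<x<b_\alpha).$$
Here $0<b_\alpha<1$. Put
$$A_\alpha(x)=\tfrac2\pi\arctan m_\alpha(x)\quad (0<x<b_\alpha),\qquad A_\alpha(x)=0\quad(x\ge b_\alpha),$$
and let $A_0\equiv1$. The function $A_\alpha$ is nonincreasing with $A_\alpha(0+)=1$. For $0<x<1$, $A_\alpha(x)$ is continuous in $\alpha\ge0$. Finally, set
$$C_\theta(\alpha)=(2\theta-1)\int_0^1A_\alpha(x)x^{2\theta-2}dx\quad(\theta>\tfrac12),\qquad C_{1/2}(\alpha)=1,$$
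$$r_n=\frac1n\int_1^Ls^{2\theta-2}ds,\qquad R_n(Q)=\frac1n\int_a^LA_\alpha(s/L)V'(s)^2ds .$$

**The estimator.** Let $J=[L^{1/2},L^{3/2}]$, $h=\frac12\log L$, $\lambda=n^{-1}e^{-\sqrt L}$, and let $T_k$ be the Chebyshev polynomials. For $\beta>0$ write
$$g(s)=\sum_{k\ge0}c_kT_k\Big(\frac{\log(s/L)}h\Big),\qquad P(g)=\lambda\sum_{k\ge1}e^{2\beta k/h}c_k^2 .$$
On $J$, let $\tilde V_\beta$ minimize
$$\int_J(V_n-g)^2e^{-s}ds+P(g).\tag{2.1}$$
Outside $J$, let $\tilde V_\beta=V_n$. This is a linear combination of order statistics.

Fix an enumeration $\beta_1,\beta_2,\dots$ of the positive rationals and put $k_n=\lceil(\log L)^{1/3}\rceil$. Set aside $n_2=\lfloor n/(k_n+1)\rfloor$ observations. From the other $n_1=n-n_2$, compute the sample quantile function and $\tilde V_{\beta_1},\dots,\tilde V_{\beta_{k_n}}$. Our estimator $\hat Q_n$ is the candidate closest in $L^2(0,1)$ to the sample quantile function of the observations set aside.

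This estimator uses none of the parameters of $\mathcal F$. Projecting it onto the nondecreasing functions gives a genuine quantile function and cannot increase the loss.

**Theorem 2.1.** *For every class $\mathcal F$ as above, $\sup_{\mathcal F}MISE(Q_n)\sim M_0^2r_n$, and*
$$\inf_{\check Q}\sup_{\mathcal F}MISE(\check Q)\ \sim\ \sup_{\mathcal F}MISE(\hat Q_n)\ \sim\ C_\theta(\alpha)M_0^2r_n,$$
*where the infimum is over all estimators.*

This follows from a sharper local result.

**Theorem 2.2.** *(i) Uniformly in $Q\in\mathcal F$,*
$$MISE(Q_n)=\frac1n\int_a^LV'(s)^2ds+o(r_n),\qquad MISE(\hat Q_n)\le R_n(Q)+o(r_n).$$

*(ii) Let $Q_*\in\mathcal F$ satisfy $\inf u_*>0$ and $|u_*^{(k)}|\le(1-\varepsilon_0)M_k$ for some $\varepsilon_0>0$ and all $k\le d$. Let $\mathcal N_n$ be the set of $Q\in\mathcal F$ with $V=V_*$ on $(0,a]$ and $\sup|u-u_*|\le1/L$. Then*
$$\inf_{\check Q}\sup_{\mathcal N_n}MISE(\check Q)\ge R_n(Q_*)-o(r_n).$$

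In particular, $\hat Q_n$ is never worse than $Q_n$ to first order on these classes. In the proofs, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $n$ or on $Q\in\mathcal F$.

### 2.1. The sample quantile function

Put $\ell_n=\max(1,L^{2\theta-2})$, so that $\ell_n/n\le Cr_n/\log L$.

**Lemma 2.1.** *We can write $V_n-V=Y+\rho$, where $Y=V'Z\,1_{[a,L]}$, $E\|\rho\|^2\le C\ell_n/n$, and*
$$ne^{-(s+t)/2}EZ(s)Z(t)=e^{-(t-s)/2}\{1+O(e^{-s}+e^{s-L})\},\qquad a\le s\le t\le L.\tag{2.2}$$

*Proof.* By Rényi's representation we may take $V_n(s)=V(s+\Delta(s))$, where
$$s+\Delta(s)=\sum_{j=\lfloor ne^{-s}\rfloor+1}^n\frac{e_j}j$$
and the $e_j$ are independent standard exponential variables. Let $Z=\Delta-E\Delta$. The covariance in (2.2) is the sum of $j^{-2}$ over $ne^{-s}<j\le n$, which proves (2.2).

For $s\le L$ and each fixed $q\ge2$, the Marcinkiewicz–Zygmund inequality gives
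$$|E\Delta(s)|\le Ce^s/n,\qquad (E|\Delta(s)|^q)^{1/q}\le C(e^s/n)^{1/2}.$$
For $s>L$ the last norm is at most $C(1+s-L)$.

Write $V=V^-+V^+$ with $V^-(s)=V(\min(s,a))$. For any locally absolutely continuous quantile function, Bobkov and Ledoux [9, Theorem 5.1] proved
$$MISE(Q_n)\le\frac2{n+1}\int_0^1p(1-p)Q'(p)^2dp .$$
By (A1), the error due to $V^-$ therefore has mean squared norm at most $2B/(n+1)$.

By (A2),
$$|V^+(s+\Delta)-V^+(s)|\le C(1+s)^{\theta-1}|\Delta|(1+|\Delta|)^{|\theta-1|}.$$
So the ranges $s\le a+1$ and $s\ge L$ contribute $O(\ell_n/n)$, as does $Y$ on $[a,a+1]$.

For $a+1\le s\le L$, apply Taylor's formula when $|\Delta|\le1$ and the last bound otherwise. This gives
$$|V^+(s+\Delta)-V^+(s)-V'(s)\Delta|\le Cs^{\theta-1}\Delta^2(1+|\Delta|)^{|\theta-1|}.$$
Replacing $\Delta$ by $Z$, we obtain a remainder with second moment at most $Cs^{2\theta-2}e^{2s}/n^2$. Its integral against $e^{-s}$ is $O(\ell_n/n)$. □

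The first assertion of Theorem 2.2(i) follows at once. Convolution with $e^{-|s|/2}$ is bounded on $L^2(\mathbb R)$, so the lemma also gives, for nonrandom $g$,
$$E\langle g,V_n-V\rangle^2\le C\ell_n\|g\|^2/n.\tag{2.3}$$

### 2.2. An extremal subharmonic function

Fix $\beta>0$ and write $\kappa=\pi/(2\beta)$, $b=b_\beta$, $m=m_\beta$. Let $\Sigma_\beta=\{|\arg z|<\beta\}$. We regard this sector on the Riemann surface of the logarithm, that is, as a strip in $\zeta=\log z$. Define
$$\varphi(z)=\frac1b\int_0^b\frac2\pi\operatorname{Re}\arccos\big((v/z)^\kappa\big)\,dv .$$

**Lemma 2.2.** *The function $\varphi$ is subharmonic on $\Sigma_\beta$, harmonic off $(0,b]$, and uniformly continuous in $\zeta$. It takes values in $[0,1]$ and equals $1$ on the sides of the sector. Moreover $\varphi(x)=x$ for $0<x\le b$, and $\varphi(x)<x$ for $x>b$. Locally uniformly in $x\in(0,b)$,*
$$\varphi(x+iy)=x+(m(x)+o(1))|y|,\qquad y\to0.\tag{2.4}$$

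*Proof.* The integrand is one minus the harmonic measure of the slit $(0,v]$ in $\Sigma_\beta$. It is subharmonic, harmonic off the slit, zero on the slit and one on the sides. As $v$ varies, the integrands are translates in $\zeta$ of one uniformly continuous function. This proves the first assertions.

For $x>0$,
$$\varphi(x)=\frac xb\int_0^{\min(1,b/x)}\frac2\pi\arccos(y^\kappa)\,dy,$$
and
$$\int_0^1\frac2\pi\arccos(y^\kappa)\,dy=\frac2\pi\int_0^{\pi/2}(\cos t)^{1/\kappa}dt=b .$$
This gives the assertions on the real axis.

Near a point of $(0,b)$, the gradient of the integrand at $x+iy$ is $O(|v-x|^{-1/2})$. Hence $\varphi$ is $C^1$ up to the axis from each side, and we may differentiate under the integral. The upward derivative of the integrand at $x$ is zero for $v<x$. For $v>x$ it is
$$(\beta x)^{-1}\big(1-(x/v)^{2\kappa}\big)^{-1/2}.$$
Integration in $v$ gives $m(x)$, and symmetry gives (2.4). □

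### 2.3. The upper bound

Let $\mathcal G$ be the Hilbert space of the series $g$ with finite norm
$$N(g)^2=\int_Jg^2e^{-s}ds+P(g),$$
and let $K$ be its reproducing kernel. The minimizer of (2.1) is $SV_n$, where
$$Sf(s)=\int_JK(s,t)f(t)e^{-t}dt .$$
The operator $S$ is the inclusion of $\mathcal G$ in $L^2(J,e^{-s}ds)$ composed with its adjoint. Thus $0\le S\le1$. Also $K(s,s)=\sup\{g(s)^2:N(g)\le1\}$. Put $\bar K(s,t)=e^{-(s+t)/2}K(s,t)$.

**Lemma 2.3.** *Locally uniformly in $x\in(0,b)$,*
$$\bar K(Lx,Lx)\le \frac{m(x)}{2\pi}+o(1).$$
*On each compact subset of $(b,\infty)$, $\bar K(Lx,Lx)\le Cn^{-c}$.*

*Proof.* All estimates below are uniform in $g$ with $N(g)\le1$.

*Step 1: a bound in the sector.* Let $z$ range over a compact subset of $\Sigma_\beta$. For some $\beta'<\beta$ and all large $n$, we have $h^{-1}\log z=\cos w$ with $|\operatorname{Im}w|\le\beta'/h$. Then $|T_k(\cos w)|\le e^{\beta'k/h}$, and the Cauchy–Schwarz inequality gives
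$$|g(Lz)-c_0|\le C\sqrt{h/\lambda}.$$
The same bound holds on $J$. Consequently $|c_0|\le\|1_J\|^{-1}+C\sqrt{h/\lambda}$, and
$$|g(Lz)|\le n^{1/2+o(1)}.$$

*Step 2: a bound on the axis.* Let $s/L$ range over a compact subset of $(0,\infty)$. By Step 1, $|g|\le n$ on a disc of radius $cL$ about $s$. So the Taylor polynomial $p$ of $g$ at $s$, of degree $\lceil L\rceil$, differs from $g$ by at most $1$ on $[s-1,s]$. Expansion in Legendre polynomials gives $|p(s)|\le(\lceil L\rceil+1)\|p\|_{L^2[s-1,s]}$. Therefore
$$|g(s)|\le CLe^{s/2}.$$

*Step 3: the maximum principle.* Fix $\eta,R>0$. Choose $\beta'<\beta$ so that $\varphi\ge1-\eta$ when $|\arg z|=\beta'$. Consider the region
$$\{|\log|z||<R,\ |\arg z|<\beta'\}\setminus(0,b].$$
On it, compare the subharmonic function $(2/L)\log|g(Lz)|$ with the harmonic function
$$\varphi(z)+2\eta+\sqrt2\,\frac{\operatorname{Re}\cosh(\frac\kappa2\log z)}{\cosh(\kappa R/2)}.$$
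The last term is positive, and is at least $1$ when $|\log|z||=R$. For large $n$, the harmonic function dominates on the outer boundary by Step 1, and on the slit by Step 2. Hence it dominates inside. Letting $R\to\infty$ and $\eta\to0$, we obtain
$$|g(Lz)|\le\exp\{L\varphi(z)/2+o(L)\}\tag{2.5}$$
locally uniformly in $\Sigma_\beta$. Since $\varphi(x)<x$ for $x>b$, the second assertion follows.

*Step 4: the sharp constant.* Fix $x_*\in(0,b)$ and $\xi>\xi_0>m(x_*)/2$. By (2.4), there is $\delta>0$ such that $\varphi(x+iy)\le x+2\xi_0|y|$ when $|x-x_*|\le2\delta$ and $|y|\le2\delta$. For $|t/L-x_*|\le\delta$, put
$$G(s)=g(s)e^{-s/2}e^{-\gamma(s-t)^2/L},\qquad\gamma=\frac{\xi-\xi_0}{2\delta}.$$
On the square with center $t$ and half-side $\delta L$, (2.5) gives
$$|G(s)|e^{-\xi|\operatorname{Im}s|}\le\exp\{-\gamma|s-t|^2/L+o(L)\}.$$
This is $O(n^{-c})$ on the boundary of the square.

Split the sine in the next integral into two exponentials, and move their contours to the upper and lower halves of that boundary. The residue at $t$ gives
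$$\int_{t-\delta L}^{t+\delta L}G(s)\frac{\sin\xi(s-t)}{\pi(s-t)}\,ds=G(t)+O(n^{-c}).$$
On this interval $\int G^2\le1$, while the sine kernel has squared $L^2$ norm $\xi/\pi$. Hence $g(t)^2e^{-t}\le\xi/\pi+o(1)$. Continuity of $m$ and compactness complete the proof. □

**Lemma 2.4.** *If $\theta>1/2$ and $0<\beta<\alpha$, then uniformly in $\mathcal F$,*
$$E\|\tilde V_\beta-V\|^2\le\frac1n\int_a^LA_\beta(s/L)V'(s)^2ds+o(r_n).$$

*Proof.* By Lemma 2.1, the complement of $J$ contributes $o(r_n)$. On $J$,
$$\tilde V_\beta-V=(SV-V)+S\rho+SY,$$
and $E\|S\rho\|^2=o(r_n)$.

*Bias.* Take $\beta<\beta'<\beta''<\alpha$. By Taylor's formula and (A2), $u$ extends holomorphically to the $\beta''$-neighborhood of $[\log a,\infty)$, with a bound uniform in $\mathcal F$. For large $n$, it follows that $V-V(L)$, as a function of $h^{-1}\log(s/L)$, is holomorphic and bounded by $L^C$ on the Bernstein ellipse with parameter $e^{\beta'/h}$. Its Chebyshev coefficients therefore satisfy $|c_k|\le2L^Ce^{-\beta'k/h}$. Comparing the minimizer $SV$ with $V$ gives
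$$\|(SV-V)1_J\|^2\le P(V)\le\lambda L^C=o(r_n).$$

*Reduction of the variance.* Fix a small $\varepsilon>0$, and put
$$I=[\varepsilon L,(b-\varepsilon)L],\qquad I'=[(b+\varepsilon)L,L].$$
The part of $Y$ outside $I\cup I'$ has mean squared norm at most $\eta(\varepsilon)r_n$, where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. For $f$ supported in $I'$, Lemma 2.3 gives
$$\|Sf\|^2\le\langle Sf,f\rangle\le\|f\|^2\int_{I'}\bar K(s,s)ds=o(1)\|f\|^2 .$$
So $Y1_{I'}$ contributes $o(r_n)$.

On $I\times I$ the kernel $\bar K$ is bounded, by Lemma 2.3 and Cauchy–Schwarz. Using $S^2\le S$ and (2.2),
$$E\|S(Y1_I)\|^2\le\frac1n\iint_{I\times I}\bar K(s,t)V'(s)V'(t)e^{-|s-t|/2}ds\,dt+o(r_n).$$
Divide $I$ into blocks of equal length $l\asymp\sqrt L$. Pairs $(s,t)$ in different blocks contribute $O(L^{2\theta-3/2}/n)=o(r_n)$. On each block $V'$ varies by $O(L^{\theta-2}l)$, so it may be replaced by a constant at a total cost $o(r_n)$.

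*One block.* For a block $D$, set
$$H(\omega)=\iint_{D\times D}\bar K(s,t)e^{i\omega(s-t)}ds\,dt .$$
Since $0\le S\le1$, we have $0\le H\le l$. Expand $K$ in an orthonormal basis of $\mathcal G$. Plancherel's theorem and Lemma 2.3 then give
$$\int H(\omega)\,d\omega=2\pi\int_D\bar K(s,s)ds\le l\,(m(x)+o(1)),$$
where $Lx$ is any point of $D$. The Fourier transform of $e^{-|s|/2}$ is $(\frac14+\omega^2)^{-1}$, so
$$\iint_{D\times D}\bar K(s,t)e^{-|s-t|/2}ds\,dt=\frac1{2\pi}\int\frac{H(\omega)}{\frac14+\omega^2}\,d\omega .$$
Under the two constraints on $H$, the right side is largest when $H$ is $l$ times the indicator of a centered interval. Since
$$\frac1{2\pi}\int_{-m/2}^{m/2}\frac{d\omega}{\frac14+\omega^2}=\frac2\pi\arctan m,\tag{2.6}$$
it is at most $l(A_\beta(x)+o(1))$. Sum over the blocks, combine the terms by Minkowski's inequality, and let $\varepsilon\to0$. □

**Proof of Theorem 2.2(i).** Let $U_0,\dots,U_{k_n}$ be the candidates, $d_i=\|U_i-V\|$, and $\hat\imath$ the selected index. Let $\varrho$ be the error of the sample quantile function of the observations set aside. Fix $j$ and put
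$$W=\max_i\frac{|\langle U_i-U_j,\varrho\rangle|}{\|U_i-U_j\|},\qquad 0/0=0 .$$
The selection rule gives $d_{\hat\imath}^2\le d_j^2+2(d_{\hat\imath}+d_j)W$, hence $d_{\hat\imath}\le d_j+2W$. Conditioning on the candidates and using (2.3),
$$EW^2\le Ck_n\ell_n/n_2\le Ck_n^2\,r_n/\log L=o(r_n).$$

Note that $n_1\sim n$. If $\alpha=0$ or $\theta=1/2$, take $U_j$ to be the sample quantile function. In both cases its MISE is $R_n(Q)+o(r_n)$; for $\theta=1/2$ this uses $A_\alpha(0+)=1$.

Otherwise take $U_j=\tilde V_\beta$ for a rational $\beta<\alpha$, which is a candidate for all large $n$. Apply Lemma 2.4 and let $\beta\uparrow\alpha$, using $V'(s)\le M_0s^{\theta-1}$ and dominated convergence. □

### 2.4. The lower bound

We need analytic perturbations whose normalized form is concentrated near one point of the tail.

**Lemma 2.5.** *Fix $\beta>0$ and $x_*\in(0,b_\beta)$. Let $\psi$ be a real Schwartz function with Fourier transform supported in $[-\xi_0,\xi_0]$, where $2\xi_0<m_\beta(x_*)$. There are $\gamma,c>0$ and $\delta_1\in(0,1)$ with the following property. For all large $t$, with $\Lambda=t/x_*$, there is a function $\Phi_t$ holomorphic on $\Sigma_\beta$, real on $(0,\infty)$ and zero at $a$, such that:*

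*(a) For each $\beta'<\beta$, $|\Phi_t(s)|\le C(1+|\log(s/t)|^2)e^{\Lambda/2}$ when $|\arg s|\le\beta'$.*

*(b) With $G_t(s)=e^{s/2}\psi(s-t)e^{-\gamma(s-t)^2/\Lambda}$, for $s\ge a$ and $j=0,1$,*
$$\big|\Phi_t^{(j)}(s)-G_t^{(j)}(s)1_{\{|s-t|\le\delta_1t\}}\big|\le e^{-ct}e^{s/2-(s-\Lambda)_+/4}.$$

*Proof.* Choose $\xi\in(\xi_0,m_\beta(x_*)/2)$. Let $D_\delta$ be the square with center $x_*$ and half-side $\delta$. By (2.4), we can choose $\delta<x_*/2$ so that $D_\delta\subset\Sigma_\beta$ and $\varphi(x+iy)\ge x+2\xi|y|$ on $D_\delta$.

Put $\gamma=(\xi-\xi_0)/(2\delta)$ and $G(z)=G_t(\Lambda z)$. Since $|\psi(w)|\le Ce^{\xi_0|\operatorname{Im}w|}$,
$$|G(z)|e^{-\Lambda\varphi(z)/2}\le Ce^{-\gamma\Lambda|z-x_*|^2},\qquad z\in D_\delta.\tag{2.7}$$
Let $\chi$ be a smooth cutoff supported in $D_\delta$, equal to one on $D_{\delta/2}$, and invariant under conjugation.

Hörmander's theorem [17, Theorem 4.4.2] says that, for a subharmonic weight $w$ on a plane domain and $f\in L^2(e^{-w})$, the equation $\bar\partial U=f$ has a solution with
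$$\int|U|^2e^{-w}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-w}.$$
Apply it in the variable $\zeta=\log z$, with $w=\Lambda\varphi$ and $f=G\bar\partial\chi$. By (2.7), the right side is $O(e^{-c\Lambda})$. After symmetrization, we may assume $U(\bar\zeta)=\overline{U(\zeta)}$.

Then $\Phi=\chi G-U$ is holomorphic and real on the axis. Its weighted norm is bounded and $\varphi\le1$, so the mean value inequality gives (a) for $\Phi_t(s)=\Phi(s/\Lambda)$.

The holomorphic function $\Phi-G$ has exponentially small weighted norm on $D_{\delta/2}$. By (2.7), $\Phi$ has exponentially small weighted norm outside $D_{\delta/4}$. Since $\varphi$ is uniformly continuous, we may apply Cauchy's estimates on $\zeta$-discs of a small fixed radius and retain a factor $e^{-c\Lambda}$. With $\delta_1=\delta/(3x_*)$, the left side of (b) is thus at most
$$Ce^{-c\Lambda}\big(1+\log^2(s/\Lambda)\big)e^{\Lambda\varphi(s/\Lambda)/2}.$$
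Now $\Lambda\varphi(s/\Lambda)\le\min(s,\Lambda)$, which gives (b). Finally, subtract the exponentially small constant $\Phi_t(a)$. □

**Proof of Theorem 2.2(ii).** Fix $\beta>\alpha$, a small $\varepsilon>0$, and points $0=x_0<x_1<\dots<x_N<b_\beta$.

For each $i\ge1$, take $\psi_i$ whose Fourier transform is a multiple of a smooth even cutoff of $(\frac14+\omega^2)^{-1}$, supported inside $|\omega|<m_\beta(x_i)/2$. By (2.6), we can arrange that, for some $\eta>0$,
$$\int\big(\tfrac14\psi_i^2+\psi_i'^2\big)=1,\qquad\psi_i(v)^2\ge A_\beta(x_i)-\varepsilon\quad(0\le v\le\eta).$$

Consider the $O(L)$ points $t_j=j\eta$ in $[\log L,(1-\varepsilon)x_NL]$. For each, let $i$ be the least index with $t_j\le(1-\varepsilon)x_iL$. Let $\Phi_j$ be given by Lemma 2.5 for $x_i$, $\psi_i$ and $t_j$. Define $V=V_*$ on $(0,a]$ and
$$V=V_*+\sum_j\vartheta_j\Phi_j\quad\text{on }[a,\infty),\qquad|\vartheta_j|\le\tau=n^{-1/2+\varepsilon/4}.$$

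*Membership in $\mathcal N_n$.* We have
$$(u-u_*)(y)=e^{-\theta y}\frac d{dy}\sum_j\vartheta_j\Phi_j(e^y).$$
Every $\Lambda$ involved is at most $(1-\varepsilon)L$. Fix $\beta'\in(\alpha,\beta)$. By Lemma 2.5(a), $u-u_*$ is $O(n^{-\varepsilon/5})$ on the $\beta'$-neighborhood of $[\log a,\infty)$. Hence
$$|(u-u_*)^{(k)}|\le Cn^{-\varepsilon/5}k!\,\beta'^{-k}.$$
The definition of $\alpha$ gives $\inf_{k\le d}M_k\beta'^k/k!>0$. So for large $n$ all these functions $V$ are nondecreasing and belong to $\mathcal N_n$. They also satisfy $\inf u\ge c$ and $|V''/V'|\le C/s$ on $[a,\infty)$.

*Information.* Fix all coordinates except $\vartheta_j$. The distribution on $(-\infty,V_*(a)]$ does not depend on $\vartheta_j$. Above that point, the density at $V(s)$ is $e^{-s}/V'(s)$.

Differentiating at a fixed observation gives $\partial s/\partial\vartheta_j=-\Phi_j/V'$. The score is therefore
$$\frac{\Phi_j}{V'}-\Big(\frac{\Phi_j}{V'}\Big)'=\frac{\Phi_j-\Phi_j'}{V'}+\frac{\Phi_jV''}{V'^2}.$$
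It has mean zero because $\Phi_j(a)=0$.

The ratio $V_*'(t_j)/V'(s)$ is at most $C(s/t_j)^{1-\theta}$, and it tends to one when $s-t_j$ stays bounded. By Lemma 2.5(b) and dominated convergence, the Fisher information $\mathcal I_j$ of one observation satisfies
$$V_*'(t_j)^2\,\mathcal I_j\to\int\big(\tfrac12\psi_i-\psi_i'\big)^2=1 .$$
The convergence is uniform in $j$ and in the parameters.

*Bayes risk.* Give the $\vartheta_j$ independent priors with density $\tau^{-1}\cos^2(\pi\vartheta/2\tau)$ on $[-\tau,\tau]$. The densities of the observations are continuously differentiable in $\vartheta_j$, with centered score. The van Trees inequality [19] therefore bounds the Bayes risk for $\vartheta_j$, given the other coordinates, below by
$$(n\sup\mathcal I_j+\pi^2/\tau^2)^{-1}.$$
Here $\pi^2/\tau^2=\pi^2n^{1-\varepsilon/2}$ is negligible. Also $V(s)$ is affine in $\vartheta_j$ with slope $\Phi_j(s)$. So for any estimator and $t_j\le s<t_j+\eta$, averaging over the prior gives
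$$e^{-s}E\big(\check V(s)-V(s)\big)^2\ge\frac{V_*'(s)^2}n\big(A_\beta(x_i)-\varepsilon-o(1)\big).$$

Let $A^\circ$ equal $A_\beta(x_i)-\varepsilon$ on $((1-\varepsilon)x_{i-1},(1-\varepsilon)x_i]$, and zero to the right of these intervals. The range $s\le\log L$ contributes only $o(r_n)$ to the integral below. Integration in $s$ thus shows that the Bayes risk is at least
$$\frac1n\int_a^LA^\circ(s/L)V_*'(s)^2ds-o(r_n).$$
Take $\beta$ close to $\alpha$, a fine partition and a small $\varepsilon$. If $\theta>1/2$, this makes $\int_0^1|A^\circ-A_\alpha|x^{2\theta-2}dx$ arbitrarily small. If $\theta=1/2$, only $A^\circ(0+)$ matters, and it can be made arbitrarily close to one. This proves (ii). □

**Proof of Theorem 2.1.** If $u$ equals a constant $M$, then $R_n(Q)\sim C_\theta(\alpha)M^2r_n$. Both integrals in Theorem 2.2(i) are largest at $u\equiv M_0$. This gives the risk of $Q_n$ and the upper bound.

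For the lower bound, apply Theorem 2.2(ii) with $V_*$ constant on $(0,a]$ and $u_*\equiv(1-\varepsilon_0)M_0$. Then let $\varepsilon_0\to0$. □

**Corollary 2.1.** *The sample quantile function is asymptotically minimax on $\mathcal F$ if and only if $\alpha=0$ or $\theta=1/2$. For $\alpha=\pi/2$,*
$$C_\theta(\pi/2)=\Big(\frac2\pi\Big)^{2\theta-1}\frac{\Gamma(\theta)}{\sqrt\pi\,\Gamma(\theta+\frac12)}.$$

*Proof.* If $\alpha>0$ and $\theta>1/2$, then $C_\theta(\alpha)\le b_\alpha^{2\theta-1}<1$. In the other cases $C_\theta(\alpha)=1$.

For $\alpha=\pi/2$ we have $b=2/\pi$ and $m(x)=\sqrt{b^2-x^2}/x$. Hence $A_{\pi/2}(x)=\frac2\pi\arccos(\pi x/2)$ on $(0,2/\pi)$. Integration by parts gives a beta integral with the stated value. □

## 3. Examples

**Finite and Gevrey smoothness.** The case $d=3$ corresponds to the four derivatives of $Q$ used in [4], now controlled throughout the tail. Here $\alpha=0$, so no estimator lowers the leading term of the maximal MISE. The same holds for every finite $d$, and for $M_k=M_0(k!)^\sigma$ with $\sigma>1$.

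**Analyticity in a half-plane.** Take $M_k=M_0\,k!\,(2/\pi)^k$, so that $\alpha=\pi/2$. By Cauchy's estimates, (A2) holds whenever $s^{1-\theta}V'(s)$ is holomorphic and bounded by $M_0$ on $\operatorname{Re}s>0$. Table 1 lists the resulting constants.

**Table 1.** Limit of the minimax MISE divided by the maximal MISE of $Q_n$, for $\alpha=\pi/2$.

| Weibull shape $1/\theta$ | 2 | 1.5 | 1 | 0.5 |
|---|---|---|---|---|
| $C_\theta(\pi/2)$ | 1 | 0.708 | 0.405 | 0.110 |

For example, the half-logistic law has $V'(s)=(1-\frac12e^{-s})^{-1}$. For this law, Theorem 2.2(i) gives
$$\limsup_{n\to\infty}\frac{MISE(\hat Q_n)}{MISE(Q_n)}\le\frac4{\pi^2}.$$

**Weibull laws.** A Weibull law has constant $u$, so it belongs to classes with arbitrarily large $\alpha$. Moreover $b_\alpha\to0$ as $\alpha\to\infty$. For each shape less than 2, including the exponential law, it follows that
$$MISE(\hat Q_n)/MISE(Q_n)\to0 .$$
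This is consistent with Theorem 2.2(ii), which concerns the maximal risk over a neighborhood in a class with fixed $\alpha$.

## 4. Conclusions

For a Weibull-type upper tail satisfying (A1) and (A2), we have found the exact leading term of the minimax MISE and one estimator that attains it for every $\theta\ge1/2$ and every finite $\alpha$. Smoothing changes this term precisely when the tail is heavier than Gaussian and the class is analytic. In that case the levels $1-p=n^{-x}$ keep the fraction $A_\alpha(x)$ of their contribution to the MISE, and those with $x>b_\alpha$ contribute nothing to first order.

The results are asymptotic on the scale of $\log n$. We have made no simulation study and claim no particular gain at moderate sample sizes. Pareto-type tails, such as the Burr law used in [4], are not covered, nor are lower tails that violate (A1).
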